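# Pacing with Arbitrarily Many User Categories: Regret Against the Best Label-Blind Bidder

Claude

*Autonomous unpublished manuscript*

## Abstract

Advertisers who bid under a budget often care about how their impressions are spread over a population. Known pacing algorithms handle such preferences when each user category appears many times. We study fine breakdowns, and reach and frequency goals, where this condition fails.

We consider $T$ second-price auctions with i.i.d. inputs from an unknown distribution and budget $\rho T$. Each item has one category and one of $K$ known value–price pairs. The objective is any $L$-Lipschitz function of the impressions won that treats categories symmetrically within each of at most $T^{1/4}$ known groups. It need not be concave.

Sublinear regret against the hindsight optimum is impossible here. We therefore compare with the best online bidder who knows the input distribution up to a relabeling of categories within groups. We give an algorithm with regret $O\big((LK/\rho)\,T\log\log T/\log T\big)$, whatever the number of categories. The dependence on $T$ is optimal, already for $K=2$ and the parity ray regularizer with total variation distance. Symmetric dual mirror descent can have linear regret against the same benchmark.

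## 1 Introduction

Much Internet advertising is sold through repeated auctions, in which a proxy bids for each advertiser and keeps spending within a budget. Many advertisers care about who sees their ads. A survey must reach all parts of a population [1], and a brand campaign wants many distinct viewers. Celli, Colini-Baldeschi, Kroer and Sodomka [2] modeled distributional preferences with the *parity ray regularizer*. Building on Balseiro, Lu and Mirrokni [3], they obtained regret $O(\sqrt T)$ by dual mirror descent.

That guarantee treats the number $m$ of categories as fixed. If distance from the target is measured in total variation, dual gradient descent gives a bound of order $\sqrt{mT}$. This says nothing once a typical category appears a bounded number of times. Such a regime arises when several user attributes are crossed, and in reach and frequency campaigns, where each user is a category.

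In this regime the bidder cannot learn the arrival rate of an individual category. Yet the right bid depends on whether that category will return, and at what price. We ask whether one bidder, with no model of the population, can do as well on every population as the best bidder designed for it.

**Our contributions.** The answer is yes, provided that the competitor knows the population only up to the names of its categories. Our model has i.i.d. inputs, one category per item, $K$ known value–price pairs, and a Lipschitz objective that is symmetric within at most $T^{1/4}$ groups.

- We obtain regret $O\big((LK/\rho)\,T\log\log T/\log T\big)$ against this *label-blind* competitor, for every $m$ (Theorem 1). The budget is a hard constraint, and prices are seen only upon winning. For fixed $K$, a log of past auctions of length proportional to $T$ gives a polynomial improvement.
- The order $T\log\log T/\log T$ is optimal without such a log (Theorem 2).
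- No algorithm has sublinear worst-case regret against a competitor who also knows the labels. Symmetric dual mirror descent has linear worst-case regret even against the label-blind one (Proposition 1).

The main step shows that any label-blind policy, however it coordinates its bids, nearly always produces an outcome close to one that independent per-category rules can produce. Those outcomes depend on one statistic of the traffic, which a short prefix of the campaign suffices to forecast. Appendix A discusses related work and the ideas we borrow. Proofs are in Appendix B.

## 2 Regularized pacing for auction markets

In each round $t=1,\dots,T$, the bidder sees an item's category $i_t\in[m]$ and value $v_t$, and then bids $b_t$ or abstains. If $b_t\ge p_t$, the bidder wins, and observes and pays the price $p_t$. Policies may be randomized. A policy is *feasible* if it never spends more than $B=\rho T$, where $\rho\in(0,1]$.

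The algorithm of [2] bids $(v_t-\lambda_{t,i_t})/(1+\mu_t)$. The multiplier $\mu_t$ tracks spending, and $\lambda_{t,i}$ tracks the wins in category $i$ against its target. Lost auctions leave no trace specific to their category. When categories are rare, however, these auctions are much of the evidence about which categories will return.

## 3 Problem description

There are $K$ known, distinct *types* $(v^k,p^k)\in[0,1]^2$. The category–type pairs $(i_t,k_t)$ are i.i.d. from an unknown distribution $P$ on $[m]\times[K]$. We call each arrival a *visit* of its category and write $\nu_{ik}=T\,P(i,k)$. For a nonnegative vector $u$, $|u|$ is the sum of its entries.

The *win matrix* $n$ counts the items won of each category and type, and $n_i$ is its $i$-th row. Given a known objective $F$, a policy $A$ earns $\mathrm{Rew}(A,P)=\mathbb E F(n)$. The categories are partitioned into $S$ known *strata*, and $s(i)$ is the stratum of $i$. A *relabeling* is a permutation of $[m]$ that preserves strata.

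**Assumption 1.** $F$ is invariant under relabeling the rows, and $|F(n)-F(n')|\le L\|n-n'\|_1$. Moreover, $S\le T^{1/4}$.

The parity-regularized utility of [2], with target distribution $\hat x$, is

$$F(n)=\sum_{i,k}(v^k-p^k)n_{ik}-T\min_{\gamma\in[0,1]}D\big(\gamma\hat x;\,(|n_i|/T)_i\big).\tag{1}$$

Suppose that $\hat x$ is constant on strata, and that $D$ is invariant under permuting coordinates and $L_0$-Lipschitz in its second argument in some $\ell_p$ norm. Then (1) meets the conditions on $F$ with $L=1+L_0$. We call the case $D(x;x')=\frac12\|x-x'\|_1$ the *TV parity objective*. Other examples are the reach $\#\{i:|n_i|\ge1\}$ and the non-concave effective reach $\#\{i:|n_i|\ge3\}$.

## 4 The label-blind benchmark

Let $P^\sigma$ be $P$ after the relabeling $\sigma$.

**Definition 1.** With $\sigma$ a uniformly random relabeling, set

$$\mathrm{Opt}^{\mathrm b}(P)=\sup_{A\text{ feasible}}\mathbb E_\sigma\,\mathrm{Rew}(A,P^\sigma),\qquad \mathrm{Reg}(A,P)=\mathrm{Opt}^{\mathrm b}(P)-\mathrm{Rew}(A,P).$$

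The supremum allows policies tailored to $P$. In particular, $\mathrm{Opt}^{\mathrm b}(P)$ is at least the reward of every feasible policy that treats the categories of a stratum symmetrically. Whenever some algorithm has $o(T)$ hindsight regret for all $P$, the label-blind and hindsight benchmarks agree up to $o(T)$.

Call a policy *win-driven* if, given its history and random seed, it would bid equally on items of equal value from any two categories of one stratum in which it has not yet won. When the budget does not bind, the algorithm of [2] is win-driven for every step size, provided that its reference function, initial point and tie-breaking are symmetric within strata. Indeed, two such categories keep equal multipliers.

**Proposition 1.** *There is $c>0$ such that, for all large $T$, each statement below holds for a TV parity objective with $m\le T$, $S=3$, $K\le3$ and $\rho=1$.*

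*(a) Every policy, on some $P$, earns at least $cT$ less than the best online policy that knows $P$. Hence it has linear hindsight regret.*

*(b) Every win-driven policy $A$ has $\mathrm{Reg}(A,P)\ge cT$ for some $P$.*

## 5 Online allocation algorithm

The algorithm has a parameter $\delta\in[\delta_0,1]$. Set

$$\delta_0=\frac{200K\log\log T}{\log T},\qquad \varepsilon=T^{-\delta/(100K)},\qquad \Lambda=\lceil\varepsilon^{-3}\rceil,$$

and $\mathcal U=\{u\in\mathbb Z_{\ge0}^K:0<|u|\le\Lambda\}$. The algorithm selects a set $H$ of *heavy* categories. The others are *light*.

**Profiles.** A matrix $n$ is *regular* if $|n_i|\le\Lambda$ for every light $i$. Its *fingerprint* is

$$h(n)_{s,u}=\#\{i\notin H:s(i)=s,\ n_i=u\},\qquad u\in\mathcal U,$$

and its *profile* is $z(n)=(n_H,h(n))$. On real vectors $z=(y,h)$ of this shape, use the norms

$$\|h\|=\sum_{s,u}|u|\,|h_{s,u}|,\qquad \|z\|=\|y\|_1+\|h\|.$$

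The linear function $c(z)=\sum_{i\in H}\langle p,y_i\rangle+\sum_{s,u}\langle p,u\rangle h_{s,u}$ is 1-Lipschitz. For regular $n$, the total payment is $c(z(n))$.

**Lemma 1.** *There is an $L$-Lipschitz function $\tilde F$ with $\tilde F(z(n))=F(n)$ for every regular win matrix $n$.*

**Plans.** A plan $a$ consists of a vector $x_i\in\mathcal X$ for each heavy category and a *local rule* $\pi_s$ for each stratum. Here

$$\mathcal X=\{x\in[0,1]^K:\ x_k\ge x_l\text{ whenever }v^k=v^l\text{ and }p^k\le p^l\}.$$

To follow $x$ on an item of value $v$, draw $\zeta$ uniformly from $(0,1]$. Bid the largest $p^k$ with $v^k=v$ and $x_k\ge\zeta$, and abstain if there is none. This wins type $k$ with probability $x_k$.

A local rule handles one light category. Each visit carries a *stamp* in $[T^2]$, which serves as a clock. The rule sees the current stamp and value, and the record of that category's earlier visits. It abstains or bids in $\{p^1,\dots,p^K\}$, and it always abstains after $\Lambda$ visits. There are finitely many deterministic local rules, and we allow their mixtures.

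For $u\in\mathcal U$, create $u_k$ visits of each type $k$, with independent uniform stamps. Present them in stamp order, breaking ties at random. Let $Q^\pi(u,w)$ be the probability that $\pi$ wins the vector $w$. For $\theta=(y,g)$, define the predicted profile

$$z_a(\theta)=\Big((y_{ik}x_{ik})_{i,k},\ \Big(\sum_{u}g_{s,u}Q^{\pi_s}(u,w)\Big)_{s,w}\Big).$$

As $a$ varies, these profiles form a compact convex set containing $0$. Since $Q^\pi(u,w)=0$ unless $w\le u$,

$$\|z_a(\theta)-z_a(\theta')\|\le\|\theta-\theta'\|.\tag{2}$$

**Forecast.** Let $q_j(\nu)=e^{-\nu}\nu^j/j!$. The statistic we need is $\theta^*=(\nu_H,g^*)$, where

$$g^*_{s,u}=\sum_{i\notin H,\ s(i)=s}\ \prod_l q_{u_l}(\nu_{il}).$$

With $\mathcal L_j$ the Laguerre polynomials, put

$$\psi_j(r)=\int_0^{16\log(1/\varepsilon)}e^{-x}\mathcal L_j(x)\mathcal L_r(x/\delta)\,dx.$$

Let $k=k(u)$ be the first nonzero coordinate of $u$, and $e_k$ the corresponding unit vector. From a count matrix $N''$ we estimate $g^*$ by

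$$\hat g_{s,u}=\sum_{i\notin H,\ s(i)=s,\ N''_{ik}\ge1}\ \frac{N''_{ik}}{\delta u_k}\prod_l\psi_{(u-e_k)_l}\big((N''_i-e_k)_l\big).\tag{3}$$

**Algorithm 1.** Let $T_0=\lceil3\delta T\rceil$ and $B'=B-T_0-\sqrt\varepsilon\,T$. If $\delta_0>1$ or $B'<0$, always abstain. Otherwise:

1. *Explore.* Bid 1 for $T_0$ rounds, which reveals their inputs. Cut from this sample two consecutive blocks with independent $\mathrm{Poisson}(\delta T)$ lengths. Let $N'$ and $N''$ be their count matrices. If the blocks do not fit, abstain from then on.
2. *Forecast.* Set $H=\{i:|N'_i|\ge\delta\Lambda/12\}$ and $\hat\theta=(N''_H/\delta,\ \max\{\hat g,0\})$.
3. *Plan.* Choose $\hat a$ to maximize $\tilde F(z_a(\hat\theta))$ subject to $c(z_a(\hat\theta))\le B'$.
4. *Bid.* Draw $T$ independent uniform stamps, and give the $t$-th smallest to round $T_0+t$. Follow $\hat a$, running a fresh independent copy of $\pi_{s(i)}$ on each light category $i$. Cap every bid at the remaining budget.

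### 5.1 Regret bound

Call $H$ *valid* if every light category has $|\nu_i|\le\Lambda/6$. In the next three lemmas, Assumption 1 holds, $T$ exceeds an absolute constant, and $H$ is a fixed valid set. Let

$$e_H=\sqrt{K|H|T/\delta}+\varepsilon T.$$

All constants in $O(\cdot)$ are absolute. The first two lemmas say that the forecast is accurate and that plans behave as predicted.

**Lemma 2.** *If $N''$ has independent $\mathrm{Poisson}(\delta\nu_{ik})$ entries, then $\mathbb E\|\hat\theta-\theta^*\|=O(e_H)$.*

**Lemma 3.** *If a plan $a$ is followed for $T$ rounds with no cap on bids, its win matrix satisfies $\mathbb E\|z(n)-z_a(\theta^*)\|=O(e_H)$.*

The third says that a bidder who does not know the labels of the light categories can achieve little that a plan cannot.

**Lemma 4.** *Let $\sigma$ be uniform among relabelings that fix every heavy category. The win matrix of any policy run on $P^\sigma$ satisfies $\mathbb E\min_a\|z(n)-z_a(\theta^*)\|=O(e_H)$.*

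**Theorem 1.** *There is an absolute constant $C$ such that, under Assumption 1, the following hold for all $T\ge16$, $m$, $K$, $\rho$ and $P$.*

*(a) Algorithm 1 with $\delta=\delta_0$ is feasible, and*

$$\mathrm{Reg}\le C\,\frac{LK}{\rho}\cdot\frac{T\log\log T}{\log T}.$$

*(b) Let $\delta_0\le\delta\le1$, and suppose that $\lceil3\delta T\rceil$ independent draws from $P$ are available in advance. Using them in Step 1, with $T_0=0$, gives a feasible policy with*

$$\mathrm{Reg}\le C\,(L/\rho)\,T^{1-\delta/(200K)}.$$

For fixed $L$ and $\rho$, the bound in (a) is $o(T)$ whenever $K=o(\log T/\log\log T)$. The constants are not optimized, and the bound is informative only for very large $T$.

### 5.2 A matching lower bound

**Theorem 2.** *There is $c>0$ with the following property. For every large $T$, there are a TV parity objective with $m\le T$, $S=3$ and $K=2$, and a budget with $\rho\ge1/50$, such that every feasible policy $A$ has*

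$$\sup_P\mathrm{Reg}(A,P)\ge c\,\frac{T\log\log T}{\log T}.$$

*This holds even if prices are shown before bidding.*

The proof uses two populations that look alike during an initial fraction of the campaign of order $\log\log T/\log T$. The budget binds for only one of them. A constant fraction of the initial items are worth buying when the budget is slack, and worth skipping when it binds. We do not determine the optimal dependence on $K$ and $\rho$.

## 6 Planning within a paced-auction framework

Algorithm 1 needs only the bidder's own observations, so a proxy bidder can run it without coordinating with other advertisers. It plans once. After that, a bid depends on the clock, the current value, the current category's record and the remaining budget.

We make no claim about the cost of planning for general $F$. For reach and parity objectives it is linear programming.

**Proposition 2.** *Suppose that $S\le T^{1/4}$ and*

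$$F(n)=\sum_{i,k}(v^k-p^k)n_{ik}+\max_{\gamma\in\Gamma}\sum_i\phi_{\gamma,s(i)}(|n_i|),$$

*where $\Gamma$ is finite and each $\phi_{\gamma,s}$ is concave and $L_0$-Lipschitz. For a suitable $\tilde F$ with $L=1+L_0$, Step 3 reduces to $|\Gamma|$ linear programs of size polynomial in $T$.*

The TV parity objective has this form up to an additive error of $1/2$, with $\Gamma=\{0,1/T,\dots,1\}$.

## A Related works

Online allocation with concave non-separable objectives admits $O(\sqrt T)$ hindsight regret in fixed dimension [2, 3, 4], and logarithmic regret under further regularity [5]. Molina et al. [6] treat unobserved categories, and Gao and Qiao [7] study bidding for reach under privacy constraints. By Proposition 1(a), sublinear hindsight guarantees for the TV parity objective cannot hold uniformly in $m$.

Our benchmark comes from compound decision theory [8]. The closest precedents are the following.

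- Valiant and Valiant [9] and Orlitsky and Suresh [10] estimate a distribution nearly as well as an oracle that knows it up to relabeling. Gupta and Rusmevichientong [11] use empirical Bayes ideas for one-shot linear optimization. In these works, decisions follow all the data. Our competitor makes irrevocable decisions under a budget, and those decisions determine what it observes.
- Liang and Han [12] compare randomly permuted samples with independent ones. Lemma 4 makes a coarser comparison, by the method of types, that applies to adaptive control. Splitting a control problem into independent components is standard for weakly coupled dynamic programs [13].
- The number of unseen species can be extrapolated by a logarithmic factor in the sample size [9, 14], also across several populations [15]. Estimator (3) is a smoothed linear estimator in this tradition. Lemma 5 uses the moment matching and size-biasing of [16].

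## B Omitted proofs

We take $T$ larger than an absolute constant. For smaller $T$, Theorem 1 follows from $\mathrm{Reg}\le2LT$. Let $d=S|\mathcal U|$. The parameters satisfy

$$T^{-0.01}\le\varepsilon\le\log^{-2}T,\quad K/\delta\le1/\varepsilon,\quad(\Lambda+1)^K\le\varepsilon^{-4K}\le T^{0.04},\quad d\Lambda\le T^{0.33}.\tag{4}$$

Let $N$ be the count matrix of $T$ draws from $P$. For valid $H$ we will use

$$\Pr(N\text{ is not regular})\le1/T,\qquad\mathbb E\|h(N)-g^*\|\le3d\Lambda\sqrt T\le\varepsilon T.\tag{5}$$

For the first bound, a light row exceeds $\Lambda$ with probability at most $|\nu_i|^{\Lambda+1}/(\Lambda+1)!\le|\nu_i|2^{-\Lambda}$. Sum over $i$.

For the second, couple $T$ draws with $\mathrm{Poisson}(T)$ draws. One draw changes the fingerprint by at most $2\Lambda$, so the expected change is at most $2\Lambda\sqrt T$. In the Poisson sample, each of the $d$ coordinates is a sum of independent indicators with total mean $g^*_{s,u}\le T$. Its standard deviation is at most $\sqrt T$.

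Since $\|z(n)\|$ and $\|\theta^*\|$ are at most $T$, irregular $N$ contributes $O(1)$ to the expectations in Lemmas 3 and 4.

### Proof of Lemma 1

Let $n$ and $n'$ be regular. Relabel the light rows of $n'$ so that, for each $(s,u)$, the two matrices share $\min\{h(n)_{s,u},h(n')_{s,u}\}$ rows equal to $u$. The other light rows of the two matrices have total size $\|h(n)-h(n')\|$. Hence $|F(n)-F(n')|\le L\|z(n)-z(n')\|$. Take $\tilde F(z)=\max_n\{F(n)-L\|z-z(n)\|\}$, the maximum being over regular win matrices. ∎

### Proof of Lemma 2

We use three classical facts [17, (5.1.1), (5.1.16), (7.21.3)]:

- The $\mathcal L_j$ are orthonormal for the weight $e^{-x}$ on $[0,\infty)$.
- $\sum_rq_r(\nu)\mathcal L_r(x)=J_0(2\sqrt{x\nu})$, where $J_0$ is the Bessel function, bounded in absolute value by 1 on the real line.
- $|\mathcal L_j(x)|\le e^{x/2}$ for $x\ge0$.

The first two give

$$q_j(\nu)=\int_0^\infty e^{-x}\mathcal L_j(x)J_0(2\sqrt{x\nu})\,dx.$$

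They also show that $\tilde q_j(\nu):=\mathbb E\psi_j(\mathrm{Poisson}(\delta\nu))$ is the same integral truncated at $16\log(1/\varepsilon)$. By the third fact,

$$|\tilde q_j(\nu)-q_j(\nu)|\le2\varepsilon^8,\qquad|\psi_j(r)|\le2\varepsilon^{-8/\delta}\le\varepsilon^{-9/\delta}.$$

*Bias.* For Poisson counts, $\mathbb E[N''_{ik}f(N''_i-e_k)]=\delta\nu_{ik}\mathbb Ef(N''_i)$. So the $i$-th term of (3) has mean

$$(\nu_{ik}/u_k)\prod_l\tilde q_{(u-e_k)_l}(\nu_{il}).$$

Replacing $\tilde q$ by $q$ gives exactly the $i$-th term of $g^*_{s,u}$. For fixed $k$, the vectors $u-e_k$ are distinct points of $\{0,\dots,\Lambda-1\}^K$. Expanding the products gives

$$\sum_{u'\in\{0,\dots,\Lambda-1\}^K}\Big|\prod_l\tilde q_{u'_l}(\nu_{il})-\prod_lq_{u'_l}(\nu_{il})\Big|\le(1+2\Lambda\varepsilon^8)^K-1\le4K\Lambda\varepsilon^8.$$

Summing over $i$ and $k$ yields $\|\mathbb E\hat g-g^*\|\le4K\Lambda^2\varepsilon^8T\le16\varepsilon T$.

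*Variance.* The contributions of different categories to (3) are independent. The $i$-th is at most $T^{0.09}N''_{ik}/\delta$ in absolute value. Validity gives $\sum_{i\notin H}\mathbb E(N''_{ik})^2\le2\Lambda\delta T$. By (4), each coordinate of $\hat g$ has standard deviation at most $T^{0.62}$. Thus $\mathbb E\|\hat g-\mathbb E\hat g\|\le T^{0.95}\le\varepsilon T$. Taking positive parts cannot increase the error.

The heavy coordinates contribute at most $\sum_{i\in H,k}\sqrt{\nu_{ik}/\delta}\le\sqrt{K|H|T/\delta}$. ∎

### Proof of Lemma 3

For heavy $i$, the count $n_{ik}$ is binomial with mean $\nu_{ik}x_{ik}$. These coordinates contribute at most $\sqrt{K|H|T}$.

Given $N$, the visits arrive in uniform order, independently of the sorted stamps. The same law results from giving each visit an independent stamp and an independent continuous tie-breaker, and then sorting. So, given a regular $N$, the light rows $n_i$ are independent, and for $N_i\ne0$ they have laws $Q^{\pi_{s(i)}}(N_i,\cdot)$.

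Each $h(n)_{s,w}$ therefore has conditional mean $\sum_uh(N)_{s,u}Q^{\pi_s}(u,w)$ and conditional variance at most $T$. The light coordinates contribute at most $d\Lambda\sqrt T+\mathbb E\|h(N)-g^*\|+O(1)$, which is $O(\varepsilon T)$ by (5). ∎

### Proof of Lemma 4

Condition on the policy's seed, so that it is deterministic. The heavy and light parts of a plan can be chosen separately.

*Heavy categories.* Let $x_{t,i}\in\mathcal X$ indicate the types that the policy would win in round $t$ if the category were $i$. This vector is determined by the past. For $i\in H$, the difference $n_{ik}-P(i,k)\sum_tx_{t,i,k}$ is a sum of martingale differences with variance at most $\nu_{ik}$. The choice $x_i=\frac1T\sum_tx_{t,i}\in\mathcal X$ gives expected total error at most $\sqrt{K|H|T}$.

*Step 1: an experiment with independent light categories.* Condition on $N$ being regular, on $N_H$, and on $g=h(N)$. Because of $\sigma$, the light rows are uniformly arranged within each stratum. Given $N$, the visits arrive in uniform order.

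Let $m_s$ be the number of light categories in stratum $s$. In a *reference experiment*, keep $N_H$ and draw the light rows independently. A row in stratum $s$ equals $u$ with probability $g_{s,u}/m_s$, and is zero with the remaining probability. Give all visits independent uniform stamps. Present them in order of stamp and then of category, breaking remaining ties at random. The policy abstains after $T$ visits.

Let $\mathcal E$ be the event that the fingerprint of the drawn rows is $g$ and all stamps differ. Conditioned on $\mathcal E$, the reference experiment has the law of the real one.

To bound $\Pr(\mathcal E)$, put $f(j)=q_j(j)$ and $g_{s,0}=m_s-\sum_ug_{s,u}$. Stratum $s$ has the required fingerprint with probability

$$\frac{f(g_{s,0})}{f(m_s)}\prod_{u\in\mathcal U}f(g_{s,u}).$$

The function $f$ is decreasing, and $f(T)\ge1/(e\sqrt T)$. Also, $T$ stamps all differ with probability at least $1/2$. Hence

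$$\Pr(\mathcal E)\ge\tfrac12(e\sqrt T)^{-d}.\tag{6}$$

*Step 2: an exponential moment.* Let $\mathcal C$ be the compact convex set of vectors $(\sum_ug_{s,u}Q^{\pi_s}(u,w))_{s,w}$, and let $M(\omega)=\max_{h\in\mathcal C}\langle\omega,h\rangle$. Fix $\omega$ with $|\omega_{s,w}|\le|w|$, put $\omega_{s,0}=0$, and let $\alpha=T^{-1/4}/\Lambda$. We claim that, in the reference experiment,

$$\mathbb E\,e^{\alpha\langle\omega,h(n)\rangle}\le e^{\alpha M(\omega)+\alpha^2\Lambda T}.\tag{7}$$

Condition on the stamps and order of the heavy visits. Split the experiment into stages, one for each pair of a stamp and a category. After a stage, the *record* of a category lists the stamps, values, bids and feedback of its visits so far.

The policy is deterministic. So the event that the records take given attainable values is an intersection of events, each involving the row, stamps and tie order of just one light category. Given all records, these data are therefore independent across light categories, and each is conditioned only on its own record.

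Let $V_i$ be the largest conditional expectation of $\exp(\alpha\omega_{s(i),n_i})$ attainable by continuing to bid on $i$ using its own record alone. During a stage of category $i$, only $V_i$ changes. Given the past, the policy's bids in that stage depend only on what it observes of $i$ in that stage. They are thus the start of one such continuation, and $V_i$ does not increase in conditional expectation. It follows that $\prod_{i\notin H}V_i$ is a supermartingale.

Its final value is $e^{\alpha\langle\omega,h(n)\rangle}$. Since $e^x\le1+x+x^2$ for $|x|\le1$, initially

$$V_i\le\exp\Big(\alpha\max_\pi\mathbb E_\pi\,\omega_{s(i),n_i}+\alpha^2\Lambda\,\mathbb E|N_i|\Big).$$

The maxima sum to $M(\omega)$, and $\sum_{i\notin H}\mathbb E|N_i|=\|g\|\le T$. This proves (7).

*Step 3: all directions at once.* By separation, the distance from $h(n)$ to $\mathcal C$ is

$$\Delta=\max_{|\omega_{s,w}|\le|w|}\{\langle\omega,h(n)\rangle-M(\omega)\}.$$

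Restricting each $\omega_{s,w}/|w|$ to multiples of $1/T$ lowers this maximum by at most 2. Sum (7) over these $(2T+1)^d$ vectors and use (6):

$$\mathbb E\big[e^{\alpha(\Delta-2)}\mid\mathcal E\big]\le T^{2d}e^{\alpha^2\Lambda T}.$$

Jensen's inequality gives

$$\mathbb E[\Delta\mid\mathcal E]\le2+\frac{2d\log T}{\alpha}+\alpha\Lambda T=O(T^{3/4}).$$

Finally, by (2), replacing $g$ by $g^*$ costs at most $\|h(N)-g^*\|$. The law of $h(N)$ does not depend on $\sigma$, so (5) completes the proof. ∎

### Proof of Theorem 1

Payments never exceed bids, so the algorithm is feasible. If it always abstains because $\delta_0>1$ or $B'<0$, the claimed bounds exceed $LT$ for large $C$, and there is nothing to prove.

Extend the sample by fictitious draws so that both blocks always fit. By Chebyshev's inequality, these draws are needed with probability at most $2/(\delta T)$. Now $N'$ and $N''$ have independent Poisson entries.

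We have $\mathbb E|H|\le12T/\Lambda$, so (4) gives $\mathbb Ee_H=O(\varepsilon T)$. At most $6T/\Lambda$ categories have $|\nu_i|>\Lambda/6$. By a Chernoff bound, each is declared light with probability at most $e^{-\delta\Lambda/48}$. Since $\delta\Lambda\ge\log^4T$, the set $H$ is valid with probability at least $1-1/T$.

*Bounding the benchmark.* Fix samples for which $H$ is valid, and let $\hat V$ be the optimum in Step 3. A uniform relabeling is the composition of a uniform relabeling that fixes every heavy category with an independent uniform relabeling. Since $F$ is invariant, the latter can be absorbed into the policy. It therefore suffices to bound the reward of a feasible policy in the setting of Lemma 4.

Suppose its win matrix $n$ is regular. Choose $a$ to minimize $\Delta=\|z(n)-z_a(\hat\theta)\|$. Then $c(z_a(\hat\theta))\le B+\Delta$. With $\kappa=B'/(B+\Delta)$, the vector $\kappa z_a(\hat\theta)$ is the predicted profile of a plan allowed in Step 3. Its distance from $z(n)$ is at most

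$$\Delta+(1-\kappa)T\le(B-B'+2\Delta)/\rho.$$

If $n$ is irregular, which has probability at most $1/T$, we use $F(n)\le F(0)+LT\le\hat V+LT$. By (2) and Lemma 4,

$$\mathrm{Opt}^{\mathrm b}(P)\le\hat V+\frac L\rho\Big(T_0+\sqrt\varepsilon\,T+2\|\hat\theta-\theta^*\|+O(e_H)\Big).\tag{8}$$

*Bounding the algorithm.* Let $n^\circ$ be the win matrix from following $\hat a$ with no cap for $T$ rounds after exploration, the last $T_0$ of them fictitious. By Lemmas 2 and 3, (2), (5) and Markov's inequality, the following hold together with probability $1-O(\sqrt\varepsilon)$: the blocks fit, $H$ is valid, $n^\circ$ is regular, and

$$\|z(n^\circ)-z_{\hat a}(\hat\theta)\|\le\sqrt\varepsilon\,T.$$

On this event $n^\circ$ costs at most $B-T_0$, so the cap changes no outcome. The actual win matrix differs from $n^\circ$ by at most $2T_0$ wins. Its reward is thus at least $\hat V-L\sqrt\varepsilon\,T-2LT_0$. Off this event the loss is at most $2LT$.

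Combining this with (8) and Lemma 2 gives

$$\mathrm{Reg}=O\big((L/\rho)(T_0+\sqrt\varepsilon\,T)\big).$$

In (a), $\sqrt\varepsilon=1/\log T$ and $T_0=O(\delta_0T)$. In (b), $T_0=0$. ∎

### Two populations that look alike

**Lemma 5.** *For large $T$ there are laws $G_+$ and $G_-$ on $[0,\log^2T]$, both of mean 1, such that:*

*(i) The numbers $\kappa_\pm=\mathbb E_{\nu\sim G_\pm}(1-e^{-\nu})$ satisfy $\kappa_+-\kappa_-\ge(\log T)^{-1/2}$.*

*(ii) For $0<\tau\le\log\log T/(5400\log T)$, the two mixtures of $\mathrm{Poisson}(\tau\nu)$ are within total variation $T^{-3}$.*

*Proof.* Let $r=\lceil3\log T\rceil$ and $R=20r^2/\log\log T$. Let $\Phi(\varphi)=\sum_{|l|<r}(1-|l|/r)e^{\mathrm il\varphi}\ge0$ be the Fejér kernel. Draw $\varphi\in[-\pi,\pi]$ with probability density

$$(1\pm\cos2r\varphi)\,\Phi(\varphi)/(2\pi),$$

and let $\tilde G_\pm$ be the law of $1+R(1-\cos\varphi)$. The difference of the two densities contains only frequencies larger than $r$ in absolute value. So the first $r$ moments of $\tilde G_\pm$ agree.

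Set $G_\pm(d\nu)=\tilde G_\pm(d\nu)/\nu$ for $\nu\ge1$, and put the remaining mass at 0. These laws have mean 1, the required support, and equal first $r$ moments.

For (ii), we have $\tau\nu\le3R\tau\le r/20$. Expand each $q_j(\tau\nu)$ in powers of $\tau\nu$. Terms of degree at most $r$ cancel, so the $\ell_1$ distance between the mixtures is at most

$$\sum_{l>r}\frac{(r/10)^l}{l!}\le\sum_{l>r}e^{-l}\le T^{-3}.$$

For (i), write $\kappa_\pm=\int_0^1\mathbb E_{\tilde G_\pm}e^{-s\nu}ds$. The function $e^{-sR(1-\cos\varphi)}$ is the characteristic function of the difference $X_s$ of two independent $\mathrm{Poisson}(sR/2)$ variables. Comparing Fourier coefficients gives

$$\kappa_+-\kappa_-=2\int_0^1e^{-s}\,\mathbb E\Big(1-\frac{|X_s-2r|}{r}\Big)_+ds\ \ge\ \frac1{2e}\min_{s\in[1/2,1]}\Pr\big(|X_s-2r|\le r/2\big).$$

For such $s$, put $y=r/\sqrt{sR}$, so that $1\le y^2\le(\log\log T)/10$. The variable $X_s$ is a sum of $\lceil R\rceil$ i.i.d. centered terms with variance in $[1/4,1]$ and bounded third absolute moment. By the Berry–Esseen theorem, the last probability is within $O(R^{-1/2})$ of the standard normal mass of $[3y/2,5y/2]$. That mass is at least $\frac13e^{-25y^2/8}\ge\frac13(\log T)^{-5/16}$. Since $R^{-1/2}=O(\sqrt{\log\log T}/\log T)$, (i) follows. ∎

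### Proof of Theorem 2

Set $\ell=\lceil300\log T/\log\log T\rceil$, $\tau=1/(18\ell)$ and $T'=32\ell\lfloor T/(32\ell)\rfloor$.

*The instance.* There is a *free* type $(v,p)=(1,0)$ and a *paid* type $(\frac12,\frac12)$. Values determine prices, so showing prices adds nothing. The target is $\hat x_i=2w_i/T'$, with the following strata and random intensities.

| Stratum | Size | $w_i$ | Paid intensity | Free intensity |
|---|---|---|---|---|
| $\{0\}$ | $1$ | $T'/4$ | $0$ | $T'/4$ |
| $W_1$ | $T'/8$ | $1$ | drawn from $G_\pm$ | $0$ |
| $W_2$ | $T'/(8\ell)$ | $\ell$ | $\ell/2$ | $18\ell$ if *busy*, $0$ if *quiet* |

Each category of $W_2$ is busy with probability $1/4$, and all draws are independent. Let $P$ be proportional to the intensities. Each sign $\pm$ defines a prior on $P$, and expectations below include this prior.

Generate the inputs from independent Poisson processes with these intensities. The number of visits in the time interval $[0,1]$ has mean $T'$ and variance $O(T\log^2T)$. Formula (1) is $\frac32$-Lipschitz for any number of wins. Evaluating a policy at time 1 instead of after $T$ visits therefore changes its expected reward by $O(\sqrt T\log T)$. We do so from now on. The given policy abstains after $T$ visits, and the comparison policies below simply continue.

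*Linearizing the objective.* Let $n_{\rm d}$ be the number of categories of $W_1$ with a win. Let $n_{\rm q}$ and $n_{\rm b}$ count the paid wins in quiet and busy categories. Put

$$Y=\tfrac12(n_{\rm d}+n_{\rm q}-n_{\rm b}).$$

Let $N_0$ count the visits of category 0 and $N_{\rm f}$ the free visits in $W_2$. The quantity

$$Z=N_0+\tfrac12\big(N_{\rm f}-|W_1|-\ell\,\#\text{quiet}+\ell\,\#\text{busy}\big)$$

does not depend on the policy. Call a policy *tidy* if it wins all free visits and at most one visit per category of $W_1$. We claim that, for an absolute $c_0>0$,

$$\begin{aligned}\mathbb EF&\le\mathbb E(Z+Y)+O(\sqrt T)&&\text{for every policy},\\ \mathbb EF&\ge\mathbb E(Z+Y)-O(\sqrt T+Te^{-c_0\ell})&&\text{for tidy policies}.\end{aligned}\tag{9}$$

The penalty in (1) is $\frac12\min_\xi\sum_i\big||n_i|-\xi w_i\big|$, over an interval containing $\xi=1$. Since $\sum_{i\ne0}w_i=w_0$, the triangle inequality shows that it is within $\frac12\big||n_0|-w_0\big|$ of $\frac12\sum_{i\ne0}\big||n_i|-w_i\big|$.

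The function $x+\frac12|x-w_0|$ is increasing, so category 0 contributes at most $N_0+\frac12|N_0-w_0|$. Bound $\big||n_i|-w_i\big|$ from below by $\mathbf 1[n_i=0]$ on $W_1$, by $\ell-|n_i|$ on quiet categories, and by $|n_i|-\ell$ on busy ones. Each free win in $W_2$ then adds $\frac12$, and the first line of (9) follows.

For a tidy policy these three bounds are equalities, except on quiet categories with more than $\ell$ visits and busy ones with fewer than $\ell$ free visits. By Poisson tail bounds, the expected error is $O(\ell e^{-c_0\ell})$ per category of $W_2$. This gives the second line.

*What the bidder knows.* Call a paid visit in $W_2$ *open* if all earlier visits of its category were paid. Given all arrivals through an open visit at time $t$, Bayes' rule shows that its category is busy with probability

$$\beta(t)=\frac1{1+3e^{t/\tau}}\le\frac14.$$

At any other paid visit in $W_2$, the category is certainly busy. A *mistake* is skipping an open visit, or winning another paid visit in $W_2$. Define

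$$V=\tfrac12\,\mathbb E\Big[\#\{\text{visited categories of }W_1\}+\sum_{\text{open visits}}(1-2\beta(t))\Big].$$

Conditioning at each visit shows that every policy satisfies

$$\mathbb EY\le V-\tfrac14\,\mathbb E[\#\text{mistakes}].\tag{10}$$

An open visit is *early* if $t\le\tau$, and then $\beta(t)\ge1/10$. The expected number $E_0$ of early visits is the same under both priors. Counting only quiet categories gives $E_0\ge3T'\tau/64=T'/(384\ell)$.

Let $a_\pm$ be the expected number of early visits that the given policy wins. By Lemma 5(ii), the arrival processes up to time $\tau$ are within total variation $T^{-2}$. The policy wins at most $T$ items, so $|a_+-a_-|\le1$.

*Budget and comparison policies.* Set

$$2B=\big\lfloor T'(\kappa_++\kappa_-)/16+3T'/64\big\rfloor.$$

This is the number of affordable paid wins, and $1/50\le\rho\le1$ for large $T$.

Let $A_j$ win all free visits. While its budget lasts, it also wins the first visit of each category of $W_1$, and each open visit preceded by at least $j$ visits of the same category. This policy is feasible, tidy and symmetric. In particular, $\mathrm{Opt}^{\mathrm b}(P)\ge\mathrm{Rew}(A_j,P)$.

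The number of paid visits that $A_j$ wants has variance $O(T\ell)$ and mean

$$T'\kappa_\pm/8+3T'/64+O((j+1)T/\ell).$$

Let $j^*=\lceil\log\log T\rceil$. For $j\le j^*$, the last term is $o(T/\sqrt{\log T})$. By Lemma 5(i) and Chebyshev's inequality, each of the following has probability $1-O(T^{-1/2})$: under $G_-$, the policy $A_0$ can afford all it wants; under $G_+$, the policy $A_{j^*}$ exhausts its budget.

*The two regrets.* Let $\mathcal R_\pm$ be the given policy's regret averaged over each prior. Under $G_-$, the policy $A_0$ has $\mathbb EY=V-o(T/\ell)$. By (9) and (10),

$$\mathcal R_-\ge\tfrac14(E_0-a_-)-o(T/\ell).$$

Under $G_+$, every feasible policy has $Y\le B-n_{\rm b}$, and the given one has $\mathbb En_{\rm b}\ge a_+/10$. The policy $A_{j^*}$ has $Y=B-n_{\rm b}$ whenever it exhausts its budget. Each visit of a busy category is paid with probability $1/37$, so this policy has $\mathbb En_{\rm b}\le|W_2|37^{-j^*}=o(T/\ell)$. Hence

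$$\mathcal R_+\ge a_+/10-o(T/\ell).$$

Therefore $4\mathcal R_-+10\mathcal R_+\ge E_0-o(T/\ell)$. Some $P$ gives regret $\Omega(T/\ell)$, as claimed. ∎

### Proof of Proposition 1

Use the same construction with $\ell$ a large absolute constant, all intensities in $W_1$ equal to 1, and $\rho=1$. The budget never binds in $T$ rounds, so we ignore it. Bounds (9) and (10) still hold.

(a) A policy that knows $P$ can win exactly the free visits, the first visits in $W_1$, and the paid visits of quiet categories. It is tidy. Compared with it, a policy that does not know $P$ loses in $Y$, in conditional expectation, at least $\frac12\min\{\beta(t),1-\beta(t)\}\ge\frac1{20}$ at each early visit. It gains nowhere. By (9), the average gap in reward is at least $E_0/20-O(Te^{-c_0\ell})-o(T)$. This is $\Omega(T)$ for large enough $\ell$.

(b) Split the intensity $18\ell$ of each busy category equally between the free type and a new *signal* type $(0,1)$. The posterior $\beta(t)$ and (10) are unchanged. Let $n_{\rm s}$ count the signal wins. The proof of (9) gives its first line with $\mathbb En_{\rm s}$ subtracted, and its second line for $A_0$, which wins no signals. So the average regret is at least

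$$\mathbb En_{\rm s}+\tfrac14\mathbb E[\#\text{mistakes}]-O(Te^{-c_0\ell})-o(T).$$

Call a category of $W_2$ *fresh* if it has had no visit. Call it *exposed* if it has had visits and all were signals. Each property holds throughout $[\tau/2,\tau]$ with probability bounded below by an absolute constant. By independence, with probability $1-o(1)$ both groups have at least $c_1|W_2|$ members throughout this interval, for an absolute $c_1>0$.

At most $n_{\rm s}$ exposed categories have a win. A win-driven policy treats paid visits of the other exposed categories as it treats those of fresh ones. It thus makes a mistake on one of these two groups. Paid visits arrive at rate $\ell/2$ per category, and $(\ell/2)(\tau/2)=1/72$. Hence

$$\mathbb E[\#\text{mistakes}]\ge\frac{c_1|W_2|-\mathbb En_{\rm s}}{72}-o(T).$$

The average regret is at least $c_1|W_2|/288-O(Te^{-c_0\ell})-o(T)$, which is $\Omega(T)$ for large enough $\ell$. ∎

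### Proof of Proposition 2

Extend each $\phi_{\gamma,s}$ piecewise linearly from $\{0,\dots,T\}$ to $[0,\infty)$. Let $\tilde F(y,h)$ be the linear net value of the profile plus

$$\max_\gamma\Big\{\sum_{i\in H}\phi_{\gamma,s(i)}(|y_i|)+\sum_{i\notin H}\phi_{\gamma,s(i)}(0)+\sum_{s,w}h_{s,w}\big(\phi_{\gamma,s}(|w|)-\phi_{\gamma,s}(0)\big)\Big\}.$$

This agrees with $F$ on regular matrices. It is $(1+L_0)$-Lipschitz on nonnegative profiles, the only ones used. For fixed $\gamma$, it is concave and piecewise linear in $y$, and linear in $h$. It remains to describe the attainable $h$ by polynomially many linear constraints.

Fix a stratum with a nonzero forecast, and draw $u$ with probability proportional to $\max\{\hat g_{s,u},0\}$. A visit returns one of at most $2K$ kinds of feedback: a win of type $k$, or no win with $k$ the cheapest type still possible.

Given $u$, the sequence of types is exchangeable and independent of the sorted stamps. Up to a factor free of $u$, the likelihood of the stamps seen so far depends only on $|u|$, the current stamp, the number of visits so far, and the number of those at the current stamp. The same quantities determine the law of the remaining stamps.

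The law of the future therefore depends on the record only through the current stamp, the number of visits at that stamp, and the counts of the $2K$ kinds of feedback. These define a finite-horizon Markov decision process with at most $T^2(\Lambda+1)^{2K+1}$ states, each refined by the current value when a bid is due. By (4), its size is polynomial in $T$, and its final state determines the win vector.

The state–action frequencies of this process are described by the usual flow equations. Normalizing any nonnegative solution at each state gives a local rule with those frequencies. This yields one linear program for each $\gamma$. ∎
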